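# On the Uniqueness of the Optimal Solution to the Eco-Driving Problem: Counterexamples and Corrected Conditions

Claude

*Autonomous unpublished manuscript*

***Abstract*—Padilla, Weiland and Donkers state that a feasible discrete-time eco-driving problem has a unique global minimizer if Ohmic losses are present and a rank condition holds. This paper shows that the statement is false, so that no proof of it at full strength exists. A three-step problem on a constant slope meets every hypothesis and has two global minimizers. Uniqueness can also fail for arbitrarily small step sizes and, in a three-step problem, on arbitrarily gentle roads. Two corrected statements are then proved by short arguments. The first gives uniqueness under an explicit inequality on the vehicle, the road and the horizon, which is sharp on constant slopes up to the case of equality. The second keeps the original hypotheses, imposed along the whole road, and shows that for almost every terminal state a global minimizer with inactive velocity bounds is the only global minimizer.**

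***Index Terms*—Eco-driving, Optimal control, Nonconvex optimization.**

## I. INTRODUCTION

The energy that a vehicle spends on a trip depends on its velocity profile, and eco-driving seeks the profile for which this energy is least. Local optimization methods only return critical points of this problem. It is therefore useful to know when such a point is the global minimizer.

One route to such a guarantee is convex relaxation [2], [3]. In [3], conditions for exactness of a relaxation are given and applied to a model that is sampled in distance and has an upper bound on the travel time. In [1], the model is sampled in time and the travel time is fixed. Theorem 1 of [1] asserts that this nonconvex problem has a unique global minimizer, and its proof argues that there is only one critical point. We know of no other proof of this theorem and of no earlier counterexample.

This paper makes three contributions. First, Section III disproves the theorem and locates the gap in its proof. Second, Theorem 1 below recovers both of its conclusions, one minimizer and one critical point, under a different hypothesis. The proof is a single second-order estimate and uses no multipliers. Third, Theorem 2 shows what the original hypotheses yield when they hold along the whole road: uniqueness for almost every terminal state, provided that some global minimizer stays off the velocity bounds.

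The tools are classical. We use the discrete Wirtinger inequality [4], [5], the segment reversal known from the traveling salesman problem [6], and the link between differentiability of a value function and uniqueness of optimal trajectories, see, e.g., [7].

## II. DISCRETE-TIME PROBLEM FORMULATION

This section recalls problem (16) of [1] and the statement made about it. For a step size $\tau>0$ and a horizon $T=N\tau$, the problem is

$$\min_{a_k,s_k,v_k}\quad J=\tau\sum_{k=0}^{N-1}P_R(a_k,s_k,v_k)\tag{1a}$$

subject to

$$s_{k+1}=s_k+\tau v_k,\qquad v_{k+1}=v_k+\tau a_k,\tag{1b}$$

$$(s_0,v_0)=(s_o,v_o),\qquad (s_N,v_N)=(s_f,v_f),\tag{1c}$$

$$\underline v\le v_k\le\bar v,\tag{1d}$$

where $s_k$, $v_k$ and $a_k$ are position, velocity and acceleration, and $0\le\underline v<\bar v$. We take $N\ge3$, since otherwise there is at most one feasible point. The road grade $\alpha(s)\in[-\frac\pi2,\frac\pi2]$ enters through

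$$\psi(s)=g\big(\sin\alpha(s)+c_r\cos\alpha(s)\big),$$

which we assume to be twice continuously differentiable. The stage cost [1, (15)] is

$$P_R=\beta_0v^2+\beta_1\sigma_dv^3+\beta_2\big(2m^2a\psi(s)+m^2a^2+(m\psi(s)+\sigma_dv^2)^2\big),\tag{2}$$

with $m,g,\sigma_d,c_r>0$ and $\beta_0,\beta_1,\beta_2\ge0$. Completing the square gives

$$\begin{aligned}P_R&=G(s,v)+\beta_2m^2\big(a+\psi(s)\big)^2,\\ G(s,v)&=\beta_0v^2+\beta_1\sigma_dv^3+\beta_2\sigma_d^2v^4+2\beta_2m\sigma_d\psi(s)v^2.\end{aligned}\tag{3}$$

The feasible set is a compact polytope, so a global minimizer exists whenever (1) is feasible. A feasible point $x^*$ is *critical* if $\nabla J(x^*)(x-x^*)\ge0$ for all feasible $x$. As the constraints are linear, these are the Karush–Kuhn–Tucker points. Every local minimizer is critical.

**Claim** ([1, Theorem 1]). *If (1) is feasible, $\beta_2>0$, and*

$$1+\tau^2\psi'(s)\ne0\tag{4}$$

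*at $s=s_0,\dots,s_{N-1}$, then (1) has exactly one global minimizer.*

The wording in [1] is "unique global minimum". Its proof and its later use both concern the minimizing point, the minimal value being unique by definition.

We will need one standard inequality, whose proof we include.

**Lemma 1** ([4], [5]). *If a real sequence $y_k$ has period $n\ge3$ and sums to zero over a period, then*

$$\sum_{k=0}^{n-1}(y_{k+1}-y_k)^2\ge4\sin^2\!\big(\tfrac\pi n\big)\sum_{k=0}^{n-1}y_k^2,$$

*with equality for $y_k=\sin(2\pi k/n)$.*

*Proof.* Expand $y$ in the orthogonal sequences $e^{2\pi\mathrm ijk/n}$, $j=0,\dots,n-1$. The component $j=0$ vanishes. Taking differences multiplies component $j$ by a number of modulus $2\sin(\pi j/n)$, which among the remaining components is smallest for $j=1$ and $j=n-1$. ∎

Throughout, we write

$$\omega=\frac2\tau\sin\frac\pi N\le\frac{2\pi}T .$$

## III. UNIQUENESS IN RELATION TO THE ROAD GRADE

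In this section, the Claim is first disproved on a small example. We then show that the failure is caused neither by coarse sampling nor by steep roads.

### A. A Three-Step Counterexample

Take $N=3$, $g=9.81$, any $c_r>0$, and

$$\tau=m=\sigma_d=\beta_2=1,\qquad\beta_0=\beta_1=0,$$

$$s_o=0,\quad s_f=3,\quad v_o=v_f=1,\quad\underline v=0,\quad\bar v=2 .$$

Choose a constant grade with $\psi\equiv-5$. This is possible because $\psi=-g$ at $\alpha=-\frac\pi2$ and $\psi>0$ at $\alpha=0$. Since $\psi'\equiv0$, condition (4) holds at every position.

The feasible points are exactly those with

$$(v_0,v_1,v_2,v_3)=(1,\,1+y,\,1-y,\,1),\qquad|y|\le1,$$

and then $(a_0,a_1,a_2)=(y,-2y,y)$. By (2), $P_R=-10a+a^2+(v^2-5)^2$. Hence

$$\begin{aligned}J&=6y^2+16+\big((1+y)^2-5\big)^2+\big((1-y)^2-5\big)^2\\&=\tfrac{95}2+2\big(y^2-\tfrac12\big)^2.\end{aligned}\tag{5}$$

Both $y=1/\sqrt2$ and $y=-1/\sqrt2$ are global minimizers. **The Claim is therefore false.**

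A local minimizer need not be global either. Changing $v_f$ to $\frac32$ replaces $a_2$ by $y+\frac12$, so that $J=2y^4-2y^2+y$ up to a constant. Then $J'(\frac12)=0$ and $J''(\frac12)=2$, while $J(-\frac12)=J(\frac12)-1$.

**Remark 1.** The gap in [1] occurs just after its equation (21). Condition (4) makes the matrix in one step of the multiplier recursion invertible. From this it is inferred that the boundary conditions determine the terminal multipliers uniquely. However, the boundary conditions are nonlinear equations in these multipliers, and they can have several solutions. In (5) there are three critical points with inactive bounds, namely $y=0$ and $y=\pm1/\sqrt2$.

### B. Arbitrary Step Sizes

On a constant grade, $G=G(v)$ does not depend on $s$, and $\sum_k a_k$ is fixed by (1c). Thus (3) gives

$$J=\tau\sum_{k=0}^{N-1}G(v_k)+\frac{\beta_2m^2}\tau\sum_{k=0}^{N-1}(v_{k+1}-v_k)^2+\text{const}.\tag{6}$$

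**Proposition 1.** *Let the grade be constant, $\beta_2>0$, $v_o=v_f=V\in(\underline v,\bar v)$ and $s_f-s_o=TV$. If $G''(V)+2\beta_2m^2\omega^2<0$, then (1) has at least two global minimizers.*

*Proof.* Put $y_k=v_k-V$, so that (1c) reads $y_0=y_N=0$ and $\sum_k y_k=0$. For small $\varepsilon\neq0$, the sequence $y_k=\varepsilon\sin(2\pi k/N)$ is feasible. By (6) and the equality case of Lemma 1,

$$J(y)-J(0)=\tfrac\tau2\big(G''(V)+2\beta_2m^2\omega^2\big)\sum_k y_k^2+O(|\varepsilon|^3)<0 .$$

Hence any global minimizer $y$ is nonzero, and so it has entries of both signs.

Let $y_p$ be its first nonzero entry and $y_r$ its last entry of the opposite sign. Reversing the block $y_p,\dots,y_r$ gives a different feasible sequence. The first sum in (6) is unchanged. Since $y_{p-1}=0$, the second sum changes by $-2y_{r+1}(y_p-y_r)$. This is nonpositive, because $y_p-y_r$ has the sign of $y_p$, and $y_{r+1}$ is zero or has that sign too. The new sequence is therefore a second global minimizer. ∎

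For the vehicle and slope of Section III-A, $G''(1)=-8$. With $V=1$, Proposition 1 thus applies to every $T>\pi$ and every $N\ge3$, however small $\tau=T/N$ is.

### C. Nearly Flat Roads

The examples above use a downhill slope that makes $G$ nonconvex. The next one works for every vehicle with $\beta_2>0$ and at every cruising speed.

**Proposition 2.** *Let $\beta_2>0$, $N=3$, $v_o=v_f=V\in(\underline v,\bar v)$, $s_o=0$ and $s_f=3\tau V$. There are smooth grades, with $\sup|\alpha|$ and $\sup|\alpha'|$ arbitrarily small, for which (4) holds everywhere and (1) has at least two global minimizers.*

*Proof.* The feasible velocities are $(V,V+y,V-y,V)$, with $y$ in an interval symmetric about $0$. The only position that depends on $y$ is $s_2=\tau(2V+y)$. By (6), the cost $J_0(y)$ on the flat road is even in $y$.

In terms of the force $u=ma+m\psi(s)+\sigma_dv^2$, equation (2) reads

$$P_R=\beta_0v^2+\beta_1\sigma_dv^3-2\beta_2m\sigma_dav^2+\beta_2u^2 .\tag{7}$$

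On the flat road, the force at step $2$ is $f(y)=my/\tau+mgc_r+\sigma_d(V-y)^2$, and $f(0)>0$. Let $\chi\ge0$ be smooth, even and supported in $[-1,1]$, with $\chi(0)=1$. For small $\delta>0$, put $b(y)=\delta^{3/2}\chi(y/\delta)$ and define

$$\psi\big(\tau(2V+y)\big)=gc_r+\tfrac1m\Big(\sqrt{f(y)^2+b(y)}-f(y)\Big),\qquad|y|\le\delta,$$

with $\psi=gc_r$ elsewhere, in particular at $s_0$ and $s_1$. Then $\psi$ is smooth, $\psi-gc_r=O(\delta^{3/2})$ and $\psi'=O(\delta^{1/2})$ uniformly. Thus (4) holds everywhere. The map $\alpha\mapsto\sin\alpha+c_r\cos\alpha$ has a smooth inverse near $\alpha=0$, so $\psi$ comes from a smooth grade with $\alpha=O(\delta^{3/2})$ and $\alpha'=O(\delta^{1/2})$.

By (7), the cost on this road is $J=J_0+\tau\beta_2b$, which is even. Moreover,

$$J(\delta)-J(0)=O(\delta^2)-\tau\beta_2\delta^{3/2}<0$$

for small $\delta$. Hence any global minimizer $y$ is nonzero, and $-y$ is another one. ∎

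## IV. A UNIQUE SOLUTION TO THE ECO-DRIVING PROBLEM

This section gives two replacements for the Claim. The first changes its hypothesis and the second weakens its conclusion.

### A. Uniqueness Under an Explicit Inequality

Proposition 1 suggests controlling $\partial^2G/\partial v^2$, and Proposition 2 shows that smallness of $\alpha$ and $\alpha'$ is not enough. With extrema taken over $[s_o,s_f]$, which contains all feasible positions, we therefore put $L_1=\max|\psi'|$, $L_2=\max|\psi''|$ and

$$c_0=2\beta_0+6\beta_1\sigma_d\underline v+12\beta_2\sigma_d^2\underline v^2+4\beta_2m\sigma_d\min\psi .$$

For $M\ge0$, and with $t_+=\max(t,0)$, define

$$c(M)=c_0+2\beta_2m^2\Big(\omega-\frac{2L_1}\omega\Big)_+^2-\frac{16\beta_2m\sigma_d\bar vL_1}\omega-\frac{8\beta_2m(mM+\sigma_d\bar v^2)L_2}{\omega^2}.\tag{8}$$

Below, $\|\cdot\|$ is the Euclidean norm over $k=0,\dots,N-1$.

**Theorem 1.** *Let $x^*$ be a critical point of (1) with $|a_k^*+\psi(s_k^*)|\le M$ for $k=0,\dots,N-1$. Then every feasible $x$ satisfies*

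$$J(x)-J(x^*)\ge\tfrac\tau2\,c(M)\,\|v-v^*\|^2 .\tag{9}$$

*If $c(M)>0$, then $x^*$ is the unique global minimizer. In particular, if (1) is feasible and $c(\bar M)>0$ for $\bar M=(\bar v-\underline v)/\tau+\max|\psi|$, then (1) has exactly one critical point, which is its unique global minimizer.*

*Proof.* Put $\xi=s-s^*$, $\eta=v-v^*$ and $\zeta=a-a^*$. By (1b) and (1c), $\xi$ and $\eta$ vanish at $k=0$ and $k=N$, and $\sum_k\eta_k=0$. Apply Lemma 1 to the $N$-periodic extension of $\eta$ and to the odd $2N$-periodic extension of $\xi$. This gives

$$\|\zeta\|\ge\omega\|\eta\|,\qquad\|\eta\|\ge\tfrac2\tau\sin\big(\tfrac\pi{2N}\big)\|\xi\|\ge\tfrac\omega2\|\xi\| .\tag{10}$$

Since $x^*$ is critical, $J(x)-J(x^*)$ is at least the remainder $J(x)-J(x^*)-\nabla J(x^*)(x-x^*)$. We bound this remainder for each of the two terms of (3).

On $[s_o,s_f]\times[\underline v,\bar v]$ we have

$$G_{vv}\ge c_0,\qquad|G_{sv}|\le4\beta_2m\sigma_d\bar vL_1,\qquad|G_{ss}|\le2\beta_2m\sigma_d\bar v^2L_2 .$$

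By Taylor's theorem, the remainder of $G$ at step $k$ is at least

$$\tfrac12c_0\eta_k^2-4\beta_2m\sigma_d\bar vL_1|\xi_k\eta_k|-\beta_2m\sigma_d\bar v^2L_2\xi_k^2 .$$

With $w_k=a_k+\psi(s_k)$, the remainder of $w_k^2$ equals

$$(w_k-w_k^*)^2+2w_k^*\big(\psi(s_k)-\psi(s_k^*)-\psi'(s_k^*)\xi_k\big)\ \ge\ (w_k-w_k^*)^2-ML_2\xi_k^2 .$$

Summing over $k$ and using the Cauchy–Schwarz inequality, we obtain

$$\begin{aligned}\frac{J(x)-J(x^*)}\tau\ge{}&\tfrac12c_0\|\eta\|^2+\beta_2m^2\|w-w^*\|^2\\&-4\beta_2m\sigma_d\bar vL_1\|\xi\|\|\eta\|-\beta_2m(mM+\sigma_d\bar v^2)L_2\|\xi\|^2 .\end{aligned}$$

By (10), $\|\xi\|\le2\|\eta\|/\omega$ and $\|w-w^*\|\ge\|\zeta\|-L_1\|\xi\|\ge(\omega-2L_1/\omega)\|\eta\|$. Substituting these bounds gives (9).

A feasible point is determined by its velocities, so $c(M)>0$ makes $x^*$ the unique global minimizer. Finally, a feasible problem has a critical point, and $M=\bar M$ is admissible for all of them. ∎

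**Remark 2.** On a constant grade, $c(M)=G''(\underline v)+2\beta_2m^2\omega^2$. If this number is positive, the minimizer is unique for all feasible boundary data. If it is negative, Proposition 1 with $V$ slightly above $\underline v$ gives boundary data with two minimizers. The threshold is thus sharp on constant grades. No sharpness is claimed for varying grades.

### B. Uniqueness for Almost Every Terminal State

Condition (4) allows an optimal trajectory to be reconstructed backwards from its terminal state and the gradient of the optimal cost there. This leads to the following result.

**Theorem 2.** *Let $\beta_2>0$, fix $(s_o,v_o)$ with $v_o\in[\underline v,\bar v]$, and suppose that (4) holds on $I=[s_o,s_o+T\bar v]$. Then, for Lebesgue-almost every $(s_f,v_f)$, any global minimizer of (1) with $\underline v<v_k<\bar v$ for $k=1,\dots,N-1$ is the only global minimizer.*

*Proof.* Put $s_{N+1}=s_N+\tau v_N$, and use (1b) to write $J$ as a function of $s_0,\dots,s_{N+1}$. The initial state fixes $s_0$ and $s_1$. The terminal state corresponds, by an invertible linear map, to $z=(s_N,s_{N+1})$. Let $X$ be the compact convex set of sequences that satisfy the initial conditions and (1d). Let $Z$ be the convex set of their endpoints $z$, and let $W(z)$ be the least cost with endpoint $z$.

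The function $W$ is locally Lipschitz in the interior of $Z$. Indeed, suppose that $Z$ contains a ball of radius $3r$, and let $z\ne z'$ lie in the concentric ball of radius $r$. Put $t=|z'-z|/(2r)\le1$. Take $x\in X$ optimal for $z$, and any $x''\in X$ with endpoint $z+(z'-z)/t$. Then $(1-t)x+tx''$ has endpoint $z'$. Hence $W(z')-W(z)\le tK\operatorname{diam}X$, where $K$ is a Lipschitz constant of $J$ on $X$.

A locally Lipschitz function on an open subset of $\mathbb R^n$ is differentiable almost everywhere (Rademacher's theorem [8]), and the boundary of a convex set has measure zero. It therefore suffices to treat an interior point $z$ of $Z$ at which $W$ is differentiable. At such a point, $\underline v<v_f<\bar v$.

Let $s$ and $\tilde s$ be global minimizers with endpoint $z$, where $s$ has inactive velocity bounds. By (3), for $2\le j\le N+1$,

$$\frac{\partial J}{\partial s_j}=\frac{2\beta_2m^2}{\tau^3}\big(s_{j-2}+\tau^2\psi(s_{j-2})\big)+R_j(s_{j-1},\dots,s_{N+1})\tag{11}$$

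for some function $R_j$. By (4) and Rolle's theorem, the map $p\mapsto p+\tau^2\psi(p)$ is injective on $I$.

Suppose that $4\le j\le N+1$ and that $s_i=\tilde s_i$ for all $i\ge j-1$. This holds for $j=N+1$. The two trajectories then share the velocities $v_{j-1},\dots,v_N$, which lie strictly between the bounds. So in both of them the $j$-th position can be varied in either direction within $X$. The function $J-W(s_N,s_{N+1})$ is nonnegative on $X$ and vanishes at $s$ and $\tilde s$. Its derivative with respect to $s_j$ is thus zero at both. As they share the endpoint $z$, the derivative (11) takes the same value at $s$ and $\tilde s$. Injectivity gives $s_{j-2}=\tilde s_{j-2}$, and downward induction on $j$ yields $s=\tilde s$. ∎

Unlike Theorem 1, Theorem 2 does not exclude local minimizers that are not global.

## V. NUMERICAL EXAMPLE

To indicate the reach of Theorem 1, we evaluate (8) for the heavy-duty vehicle of [1, Table II]. In SI units, $m=15950$, $\sigma_d=3.1246$, $c_r=0.1$, $\beta_0=0.292$, $\beta_1=1.005$, $\beta_2=2.652\times10^{-4}$ and $\tau=5$. The velocity lies between 60 and 80 km/h. These values give

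$$c_0\approx323.2+52.87\min\psi .$$

On every constant grade with $\alpha\ge-30^\circ$ we have $c_0>0$. The minimizer is then unique for every horizon and all feasible boundary data.

The hilly road of [1, (29)] has $\sin\alpha(s)=-225\,\Omega\sin(\Omega s+\frac\pi4)$ with $\Omega=3\pi/21000$. Therefore

$$-0.015\le\psi\le1.98,\qquad L_1\le4.5\times10^{-4},\qquad L_2\le2.1\times10^{-7}.$$

Dropping the nonnegative second term of (8) gives

$$c(\bar M)\ge322-\frac{2.12}\omega-\frac{0.363}{\omega^2}.$$

This is positive for $\omega\ge0.039$, and hence for $N\le32$. Every feasible trip of at most 160 s on this road thus has a single critical point. The estimate does not cover the 1080 s trip considered in [1]. We neither confirm nor refute the global optimality of the numerical solutions reported there.

## VI. CONCLUSIONS

Ohmic losses and the rank condition (4) do not guarantee a unique solution to the discrete-time eco-driving problem, and they do not make local minimizers global. Both properties hold for feasible problems under the inequality $c(\bar M)>0$, whose threshold is sharp on constant grades. When the original hypotheses hold along the whole road, a global minimizer with inactive velocity bounds is the only one for almost every terminal state.
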